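# Safe circumnavigation of moving targets at the scale of their minimum circle: with unlabelled, finite-resolution bearings the critical speed ratio is three

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent of speed at most 1 must circle an arbitrarily large planar group of targets that move unpredictably at speeds up to $v$. It must keep a safety distance from their convex hull. After a transient, its distance from the center of their minimum circle must be bounded by a function of the current radius $r$ of that circle. The agent measures unlabelled, noise-free bearings with any fixed positive resolution. We prove that a deterministic protocol can do this if and only if $v\le 1/3$, and that the best distance bound is then $\lambda r+o(r)$ for large $r$, where
$$\lambda=\sec\frac{\arcsin v+\arcsin 3v}{2}.$$
Thus the optimal ratio rises to $\sqrt3$ and then jumps to infinity. It is attained by a protocol of constant speed and bounded curvature, which reads a single bearing once its initial heading is set. Apart from the critical speed itself, the same threshold and the same infimal ratio hold for silhouette measurements in every higher dimension.

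## 1. Introduction

Monitoring, escorting and containing a group of targets all require an agent to travel around the group, close to it but clear of it. When only passive sensing is allowed, the agent must do so from bearings. The usual method is to localize each target and then orbit the estimates.

For stationary groups this method is well developed. Cao et al. [1] follow the convex hull of the targets at a safe distance. Wang et al. [2] introduce minimum circle circumnavigation, in which the orbit is set by the smallest circle covering the targets. Their orbit is smooth, the hull is avoided at all times, and the extent of the group need not be known. Sui and Deghat [3] recently removed the bearing rate from the underlying type of estimator, for one stationary target.

For moving targets, the available bearing-only results assume slow motion [4,5] or a motion model such as constant velocity [6]. Moving and deforming bodies can be followed with range measurements, under regularity conditions on the boundary [7]. These results give sufficient conditions for particular algorithms. They leave open how much faster than the group an agent has to be, and how close it can then stay.

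The minimum circle makes these questions delicate. Its center can move arbitrarily fast even when the targets are slow [8], so it cannot be treated as a slowly drifting virtual target. Moreover, a target can leave the group and approach the agent without changing the outline that the agent sees.

In this paper we answer both questions for an agent whose bearings are unlabelled and of finite resolution. We keep the safety requirement of [2], and measure closeness by an upper bound on the distance to the current minimum circle center. The path need not be a circle, and may enter the minimum circle where the hull leaves room.

Let the agent have speed at most 1. Let $v$ be the target speed against which it must be safe, and let $w\le v$ bound the speed at which the hull actually contracts. Unrestricted motion is the case $w=v$. The answer is given by
$$
\lambda(v,w)=\begin{cases}\sec\dfrac{\arcsin v+\arcsin(v+2w)}{2},& v+2w\le1,\\[2mm] +\infty,& v+2w>1.\end{cases}\tag{1}
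$$

There are three contributions.

First, for $0<v<1/\sqrt2$ we give a protocol that is safe and circles every target infinitely often. When $v+2w\le1$, it eventually stays within $\lambda(v,w)r+o(r)$ of the center, where $r$ is the current minimum radius. It uses no position, labels, bearing rates or target estimates, and it does not know $w$. It needs a noise-free edge bearing and a free choice of initial heading.

Second, no safe deterministic protocol guarantees a smaller distance than $\lambda(v,w)r$ for all groups, however fine its positive resolution and however large its memory. For unrestricted motion, the agent must therefore be at least three times as fast as the targets. This lower bound does not cover the exact labelled bearings used in [2], although our protocol works with them too.

Third, for silhouette measurements in higher dimensions, the lower bound remains valid. It is approached arbitrarily closely when $v<1/\sqrt2$ and $v+2w<1$, provided the agent starts clear of the group as seen along the axis of circulation.

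Steering at an offset from the edge of a vision cone is a known collision avoidance technique [9,10]. The cone of half-angle $\arcsin v$ from which a slower object can intercept is classical [11]. We build on both ideas. What is new, to our knowledge, is the exact relation to the minimum circle and the optimality among all protocols.

Section 2 states the problem. Section 3 presents the protocol, analyzes it and proves the matching lower bound. Section 4 treats higher dimensions, and Section 5 concludes.

## 2. Preliminaries and problem statement

### 2.1. Mathematical preliminaries and notations

Write $\mathbb B$ for the closed unit disc and $e(\theta)=(\cos\theta,\sin\theta)$. Differential inequalities for Lipschitz functions are understood almost everywhere.

**Definition 1.** We use the following notation.

- $y(t)$ is the position of the agent, and $x_1(t),\dots,x_n(t)$ are those of the targets.
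- $X_{\rm c}(t)$ is the convex hull of the targets, and $D(t)=\operatorname{dist}(y(t),X_{\rm c}(t))$.
- $c(t)$ and $r(t)$ are the center and radius of the minimum circle of the targets.
- $\rho(t)=\|y(t)-c(t)\|$, and $r_{\rm s}>0$ is the safety distance.
- For $0<v<1$, $\gamma=\arcsin v$ and $V(\ell)=\cos(\gamma+\arcsin(1/\ell))$, $\ell\ge1$.

When $D>0$, the directions from $y$ to the points of $X_{\rm c}$ form an arc shorter than $\pi$, called the *view arc*. Its endpoints are bearings of targets.

**Definition 2.** A *$v$-group* is a finite family of $v$-Lipschitz paths $x_i:[0,\infty)\to\mathbb R^2$. For $0\le w\le v$, it is a *$(v,w)$-group* if
$$X_{\rm c}(s)\subset X_{\rm c}(t)+w(t-s)\mathbb B\qquad(s\le t).$$

Every $v$-group is a $(v,v)$-group. Stationary groups, and groups whose hull only expands, have $w=0$.

We will avoid differentiating $c(t)$ by treating every fixed point $p$ as a possible center. Put
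$$F_p(t)=\max_i\|x_i(t)-p\|,\qquad R_p(t)=\|y(t)-p\|.$$
At a given time, the choice $p=c(t)$ gives $F_p=r$ and $R_p=\rho$.

**Proposition 1.** *For a $(v,w)$-group, $-w\le\dot F_p\le v$ and $R_p\le F_p+D$. Suppose that $R_p>\ell F_p$ with $\ell>1$, and that a unit vector $u$ makes an angle at most $\gamma+\varepsilon$, $\varepsilon\ge0$, with the direction from $y$ to some point of $X_{\rm c}$. Then*
$$u\cdot(p-y)/R_p\ge V(\ell)-\varepsilon.$$

*Proof.* The first claims hold because $F_p$ is the largest distance from $p$ to a point of $X_{\rm c}$. Seen from $y$, every such point is within the angle $\arcsin(1/\ell)$ of $p$. So the angle between $u$ and $p-y$ is at most $\gamma+\arcsin(1/\ell)+\varepsilon$. The cosine is decreasing and 1-Lipschitz on $[0,\pi]$. ∎

**Proposition 2.** *Let $D>0$, and let $\psi$ be the unit vector from $y$ toward the nearest point of $X_{\rm c}$. Then $\psi\cdot(q-y)\ge D$ for all $q\in X_{\rm c}$, and $\psi$ is within $\pi/4$ of the bisector of the view arc.*

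*Proof.* The inequality is the usual property of projection onto a convex set. Let $a$ be half the length of the view arc, and $s$ the angle between $\psi$ and the bisector. Since $\psi$ lies in the arc, $s\le a$. The inequality, applied to the farther endpoint, gives $s+a<\pi/2$. ∎

**Proposition 3.** *Let $0<v<1$, $w\ge0$, $v+2w\le1$ and $\lambda=\lambda(v,w)$. Then $\lambda>1$, $V(\lambda)=w\lambda$, $V'(\lambda)>0$ and $V'(\lambda)\ge w$. The last inequality is strict if $v+2w<1$. Moreover, $V''$ is bounded on $[\lambda,\infty)$.*

*Proof.* Write $\lambda=\sec\beta$, so that $\gamma\le\beta<\pi/2$ and $2\beta-\gamma=\arcsin(v+2w)$. Then
$$2\cos\beta\sin(\beta-\gamma)=\sin(2\beta-\gamma)-\sin\gamma=2w.\tag{2}$$
The identity $V(\sec\beta)=\sin(\beta-\gamma)$ now gives $V(\lambda)=w\lambda$. Differentiating that identity gives $V'(\lambda)-w=\cot\beta\cos(2\beta-\gamma)$. The other claims follow from $V(\ell)=\cos\gamma\sqrt{1-\ell^{-2}}-v/\ell$. ∎

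### 2.2. Problem statements

Fix a resolution $\delta\in(0,\pi]$. The sensor returns the unlabelled set of target bearings, with every gap of length at most $\delta$ between neighboring bearings filled in. The endpoints of the view arc are thus always known. For $\delta=\pi$ nothing else is known.

A *protocol* is a deterministic causal rule that turns the readings into a path of speed at most 1, and whose closed loop has a unique solution as long as $D>0$. It may use the agent's position, the time, the numbers $n,v,w,\delta$, and unlimited memory.

We consider three objectives, each for all initial positions with $D(0)\ge r_{\rm s}$.

1. **Safety.** The protocol is *$v$-safe* if $D(t)\ge r_{\rm s}$ for all $t\ge0$ and every $v$-group.
2. **Circumnavigation.** For every $v$-group, the continuously unwrapped bearing angle of each target tends to $+\infty$.
3. **Closeness.** A function $f:[0,\infty)\to[0,\infty)$ is an *envelope at rate $w$* if, for every $(v,w)$-group, $\rho(t)\le f(r(t))$ for all sufficiently large $t$.

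**Remark 1.** The third objective is a one-sided form of the requirement $\rho\to r+d$ in [2]. The function $f$ may be arbitrary, but it must serve all groups. As in [2], no bound on the extent of the group is assumed.

## 3. Main results

### 3.1. Proposed algorithm

In Sections 3.1 and 3.2 we make two assumptions.

**Assumption 1.** $0<v<1/\sqrt2$, so that $\chi:=\cos\gamma-v\in(0,1)$.

**Assumption 2.** The targets form a $v$-group and $D(0)\ge r_{\rm s}$.

The only state of the compensator is the heading $\theta$. Initially, $e(\theta)$ points opposite to the bisector of the view arc. Let $b_i\in(0,2\pi)$ be the counterclockwise angle from $e(\theta)$ to $x_i-y$. The protocol is
$$
\dot y=e(\theta),\qquad \dot\theta=k\sin^3\!\big(\min\{\varepsilon,\pi/2\}\big),\qquad \varepsilon=\min_i b_i-\gamma,\qquad k=\frac{\chi^2}{18\,r_{\rm s}}.\tag{3}
$$

**Remark 2.** We will see that the ray ahead of the agent never meets the hull. Hence $\min_i b_i$ is simply the clockwise endpoint of the view arc, measured in the body frame. For a unit-speed unicycle, (3) is a static feedback from this one angle, and the curvature stays in $[0,k]$.

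### 3.2. Stability analysis

In the proofs of this subsection we rescale length and time so that $r_{\rm s}=1$.

#### 3.2.1. Safety

Let $\mathcal C=\{s\,e(b):s\ge0,\ |b|\le\gamma\}$ be the forward cone in the body frame. We prove that the hull stays clear of this entire cone.

**Lemma 1.** *Under Assumptions 1 and 2, system (3) has a unique solution on $[0,\infty)$. In the body frame, the hull always has distance at least $r_{\rm s}$ from $\mathcal C$. In particular, $D(t)\ge r_{\rm s}$ and $0<\varepsilon(t)<2\pi$.*

*Proof.* The right-hand side of (3) is bounded and locally Lipschitz on the open set of $(t,y,\theta)$ where the hull misses the cone. It therefore suffices to prove the distance bound at $t=0$, and then for as long as the solution stays in this set.

Fix a convex combination $q(t)$ of the targets with constant weights, so that $\|\dot q\|\le v$. Let $z=\|z\|e(b)$ be $q-y$ in the body frame. With $J$ the counterclockwise rotation by $\pi/2$,
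$$\dot z=\omega-e(0)-\dot\theta Jz,\qquad\|\omega\|\le v.$$
For $z\notin\mathcal C$ we take $b\in(\gamma,2\pi-\gamma)$ and put
$$m=\operatorname{dist}(z,\mathcal C),\qquad \xi=\|z\|\cos\big(\min\{b-\gamma,\pi/2\}\big),\qquad g(\xi)=2-\frac1{1+\chi\xi/2}.$$
When $\xi>0$, the nearest point of $\mathcal C$ lies on its left side, and $z=\xi e(\gamma)+mJe(\gamma)$. We show that $m\ge g(\xi)$, which implies $m\ge1$.

*Step 1: the initial time.* By Proposition 2, the body angle of $\psi$ lies in $[3\pi/4,5\pi/4]$, and $\psi\cdot z\ge1$. Since $\gamma<\pi/4$, the vector $\psi$ has nonpositive inner product with all of $\mathcal C$. Hence $m\ge1=g(0)$.

Also $\psi\cdot e(\gamma)\le\cos(3\pi/4-\gamma)=-\chi/\sqrt2$. So if $\xi>0$, then $m\ge1+\chi\xi/\sqrt2\ge g(\xi)$.

*Step 2: derivatives.* Let $z_0$ be the projection of $z$ onto $\mathcal C$, and let $\nu=(z-z_0)/m$ be the gradient of $m$. This unit vector lies in the polar cone of $\mathcal C$, so $\nu\cdot e(0)\le-v$. Therefore
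$$\dot m\ge-\dot\theta\,\nu\cdot Jz_0.$$
The number $\nu\cdot Jz_0$ equals $\xi$ on the left side of $\mathcal C$, is zero at the apex, and is negative on the right side. Since $\dot\theta\ge0$, we have $\dot m\ge0$ and $\dot\xi=0$ at almost every time with $\xi=0$.

Where $\xi>0$, we have
$$\dot m\ge-\dot\theta\xi,\qquad \dot\xi\le-\chi+\dot\theta m,\qquad \dot\theta\le k\,(m/\|z\|)^3.$$
The last inequality holds because the view arc avoids the forward direction, so that $\varepsilon\le b-\gamma<\pi/2$.

*Step 3: invariance.* Suppose that $\xi>0$ and $m<g(\xi)$. Then $m<2$, and $m,\xi\le\|z\|$. Thus
$$
\dot\theta\Big(\frac{\xi}{g'(\xi)}+m\Big)\le\frac{2k}{\chi}\cdot\frac{m\xi}{\|z\|}\Big(\frac{m(1+\chi\xi/2)}{\|z\|}\Big)^2+2k\le\frac{16k}{\chi}+2k\le\chi .
$$
By Step 2,
$$\frac{d}{dt}\big(m-g(\xi)\big)\ge g'(\xi)\Big[\chi-\dot\theta\Big(\frac{\xi}{g'(\xi)}+m\Big)\Big]\ge0.$$
So the locally Lipschitz function $m-g(\xi)$ starts nonnegative and is nondecreasing wherever it is negative. It stays nonnegative. The weights of $q$ were arbitrary, which proves the lemma. ∎

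#### 3.2.2. Circumnavigation

We first bound the time needed for one lap. Put $P(t)=\max_i\|x_i(t)-y(t)\|$.

**Lemma 2.** *Under Assumptions 1 and 2, there is $C=C(v)$ such that, for every $t_0$, each unwrapped bearing angle increases by at least $2\pi$ between $t_0$ and $t_0+CP(t_0)$.*

*Proof.* The heading is nondecreasing. As long as $\theta(t)-\theta(t_0)\le\chi/2$, we have $\dot y(s)\cdot e(\theta(t)+\gamma)\ge\cos\gamma-\chi/2$ for $s\in[t_0,t]$. Hence
$$(x_i(t)-y(t))\cdot e(\theta(t)+\gamma)\le P(t_0)-\chi(t-t_0)/2.$$
Once the right-hand side is nonpositive, $\varepsilon\ge\pi/2$ and $\dot\theta=k$. Since $P\ge1$, the heading gains $\chi/2$ within the time $2P(t_0)/\chi+\chi/(2k)\le11P(t_0)/\chi$.

During this time $P$ grows by a factor of at most $1+22/\chi$. After $\lceil8\pi/\chi\rceil$ repetitions, $\theta$ has gained $4\pi$. The unwrapped bearings are $\theta+b_i$ with $0<b_i<2\pi$, and the claim follows. ∎

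Next, the offset $\varepsilon$ is small whenever the hull is far away.

**Lemma 3.** *Under Assumptions 1 and 2, there are $W_0=W_0(v)$ and $T_1=T_1(v,r_{\rm s},D(0))$ such that $D\varepsilon^3\le W_0r_{\rm s}$ for $t\ge T_1$.*

*Proof.* Let $k_1=k/(2\pi)^3$, so that $\dot\theta\ge k_1\varepsilon^3$. Each bearing turns at a rate of at most $2/D$, so $\dot\varepsilon\le2/D-k_1\varepsilon^3$. Also $|\dot D|\le2$. Hence $W=D\varepsilon^3$ satisfies
$$\dot W\le\varepsilon^2(2\varepsilon+6-3k_1W)\le\varepsilon^2(19-3k_1W).$$
Put $W_0=7/k_1$. Whenever $W\ge W_0$,
$$\dot W\le-2\varepsilon^2\le-2\Big(\frac{W_0}{D(0)+2t}\Big)^{2/3}.$$
The integral of the right-hand side diverges, and $W(0)\le(2\pi)^3D(0)$. So $W$ enters $[0,W_0]$ by a time $T_1$ as stated, and stays there. ∎

**Theorem 1.** *Under Assumption 1, protocol (3) is $v$-safe and achieves circumnavigation. For every $w\in[0,v]$ with $v+2w\le1$, it has an envelope $f$ at rate $w$ with*
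$$\lim_{r\to\infty}f(r)/r=\lambda(v,w).$$
*The bound $\rho\le f(r)$ holds from a time that depends only on $v,w,r_{\rm s}$ and $D(0)$. After that time, a lap starting at $t$ takes time $O(r(t)+r_{\rm s})$, with a constant depending only on $v$ and $w$.*

*Proof.* Safety and circumnavigation are Lemmas 1 and 2.

*Step 1: the envelope.* Let $\lambda=\lambda(v,w)$ and $A=V'(\lambda)$. Choose $K>0$ with $V''\ge-K$ on $[\lambda,\infty)$, and put $\eta=A/K$. Choose $G_0\ge3$ so large that
$$\Big(\frac{W_0}{(\lambda-1)G}\Big)^{1/3}\le\frac{A\eta}{4\log^2G}\qquad(G\ge G_0).\tag{4}$$
For $F\ge0$ define
$$G=F+G_0,\qquad L=\log G,\qquad\ell=\lambda+\eta/L,\qquad f(F)=\ell G.$$
Then $f(F)/F\to\lambda$, and $f'=\ell-\eta/L^2>0$. Taylor's formula, Proposition 3 and $L\ge1$ give
$$V(\ell)-wf'(F)\ge\frac{(A-w)\eta}{L}+\frac{w\eta}{L^2}-\frac{K\eta^2}{2L^2}\ge\frac{A\eta}{2L^2}.\tag{5}$$

*Step 2: a fixed center.* Fix $p$ and let $E=R_p-f(F_p)$, with $G,L,\ell$ evaluated at $F_p$. Suppose that $t\ge T_1$ and $E>0$. Then $R_p>\ell F_p$ and
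$$D\ge R_p-F_p\ge(\lambda-1)G.\tag{6}$$
Lemma 3 and (4) give $\varepsilon\le A\eta/(4L^2)$. By Proposition 1 and (5),
$$\dot E\le-V(\ell)+\varepsilon+wf'(F_p)\le-\frac{A\eta}{4L^2}.\tag{7}$$
Thus, after $T_1$, a nonpositive $E$ stays nonpositive.

*Step 3: all centers together.* Let $D_1=D(0)+2T_1\ge D(T_1)$. If $E(T_1)>0$, then $E(T_1)\le D_1$ and $G(T_1)\le D_1/(\lambda-1)$ by (6). Neither bound depends on $p$.

Since $\dot G\le v$ and $\int^\infty dt/\log^2t=\infty$, (7) gives a time, independent of $p$, after which $R_p\le f(F_p)$ for every $p$. At each later time, take $p=c(t)$.

Finally, $P\le\rho+r\le f(r)+r$, so Lemma 2 gives the lap time. ∎

### 3.3. Optimality

We now drop Assumption 1 and consider arbitrary protocols. The idea is that an agent which follows a contracting disc too closely can be hit by a target that never leaves the outline of the disc. The next lemma proves this for every path, including paths that weave or reverse.

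**Lemma 4.** *Let $0<v<1$, $0\le w_1\le v$, $v+2w_1\ne1$ and $1<\ell<\lambda(v,w_1)$. There is $\Theta\in(0,\infty)$ with the following property.*

*Suppose that $a(t)>0$ and $\dot a=-w_1$ on $[t_0,t_1]$, with $\int_{t_0}^{t_1}dt/a=\Theta$. Let $y$ be 1-Lipschitz, with $\|y\|>a$ throughout and $\|y(t_1)\|\le\ell a(t_1)$. Then there are $t_*\in(t_0,t_1]$ and a $v$-Lipschitz path $x$ on $[t_0,t_*]$ such that $\|x(t_0)\|\le a(t_0)$, $x(t_*)=y(t_*)$, and*
$$x(t)\in\operatorname{conv}\big(a(t)\mathbb B\cup\{y(t)\}\big)\setminus\{y(t)\}\qquad(t_0\le t<t_*).\tag{8}$$

*Proof.* *Step 1: a comparison speed.* For $\mu\in[0,1]$ and $X\ge1$, let
$$h(X)=\frac{\sqrt{X^2-1+\mu^2}-vX}{1+\mu}.$$
This function is increasing, since the square root has derivative at least 1. We choose $\mu$ so that
$$h(X)<w_1X\qquad(1\le X\le\ell).\tag{9}$$

If $v+2w_1>1$, take $\mu=1$. Then $h(X)=(1-v)X/2$, and (9) holds.

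If $v+2w_1<1$, write $\lambda(v,w_1)=\sec\beta$ and take $\mu=\tan\beta\tan(\beta-\gamma)$. Here $0\le\mu<1$, because $\beta\ge\gamma$ and $2\beta-\gamma<\pi/2$. We have
$$\sqrt{\tan^2\beta+\mu^2}=\frac{\tan\beta}{\cos(\beta-\gamma)},\qquad1+\mu=\frac{\cos\gamma}{\cos\beta\cos(\beta-\gamma)}.$$
Together with (2), these give
$$h(\sec\beta)=\frac{\sin\beta-\sin\gamma\cos(\beta-\gamma)}{\cos\gamma}=\sin(\beta-\gamma)=w_1\sec\beta.$$
Since $h(X)/X$ is strictly increasing for $\mu<1$, (9) follows.

*Step 2: a comparison radius.* Define $\Theta$ and $X(t)\in[1,\ell]$ by
$$\Theta=\int_1^\ell\frac{ds}{w_1s-h(s)},\qquad\int_1^{X(t)}\frac{ds}{w_1s-h(s)}=\int_{t_0}^t\frac{ds}{a(s)}.$$
Then $M=aX$ satisfies $\dot M=-h(X)$, $M(t_0)=a(t_0)$ and $M(t_1)=\ell a(t_1)$.

Put $R=\|y\|$. Since $R(t_0)>M(t_0)$ and $R(t_1)\le M(t_1)$, there is a first time $t_*$ with $R=M$.

*Step 3: a family of hidden sets.* On $[t_0,t_*]$, define
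$$\Gamma=\max\{a,\ M-\mu(R-M)\},\qquad Q(t)=\operatorname{conv}\big(a\mathbb B\cup\{\Gamma y/R\}\big).$$
Then $a\le\Gamma\le M\le R$. Hence $Q(t_0)=a(t_0)\mathbb B$ and $y(t_*)\in Q(t_*)$. For $t<t_*$, the set $Q(t)$ is contained in the set in (8).

We claim that $Q$ expands at speed at most $v$. Fix a unit vector $\nu$, and let $\phi(t)\in[0,\pi]$ be its angle with $y(t)$. The support function of $Q$ in direction $\nu$ is the Lipschitz function $H=\max\{a,\Gamma\cos\phi\}$. Almost everywhere on $\{H=a\}$, we have $\dot H=-w_1\le v$.

Where $H>a$, we have $\Gamma=(1+\mu)M-\mu R$ and $1\le\sec\phi<\Gamma/a\le X$. Let $u_\perp$ be the speed of the agent orthogonal to $y$, so that $\dot R^2+u_\perp^2\le1$. Using $\Gamma\le R$, the monotonicity of $h$ and the Cauchy–Schwarz inequality, we get
$$
\begin{aligned}
\dot H&\le-(1+\mu)h(X)\cos\phi-\mu\dot R\cos\phi+u_\perp\sin\phi\\
&\le-(1+\mu)h(\sec\phi)\cos\phi+\sqrt{\mu^2\cos^2\phi+\sin^2\phi}\;=\;v.
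\end{aligned}
$$
Integrating for each $\nu$ yields $Q(t')\subset Q(t)+v(t'-t)\mathbb B$ for $t\le t'$.

*Step 4: the hidden path.* Take a partition of $[t_0,t_*]$. Starting from $y(t_*)$ and going backward, use the last inclusion to choose a point of $Q(t)$ at each partition time, so that the linear interpolant is $v$-Lipschitz.

Let the mesh tend to zero. By the Arzelà–Ascoli theorem and the continuity of $Q$, a subsequence converges to a $v$-Lipschitz path with $x(t)\in Q(t)$ and $x(t_*)=y(t_*)$. ∎

**Theorem 2.** *Let $0<v<1$, $0\le w\le v$ and $\delta\in(0,\pi]$, and consider any $v$-safe protocol. If $v+2w>1$, it has no envelope at rate $w$. If $v+2w\le1$, every envelope at rate $w$ satisfies*
$$f(r_0)\ge\lambda(v,w)\,r_0\qquad\text{for every }r_0>0.$$

*Proof.* Fix $r_0>0$ and $\kappa\in(0,1)$ with $v+2\kappa w\ne1$. Put $w_1=\kappa w$, fix $1<\ell<\lambda(v,w_1)$, and take $\Theta$ from Lemma 4.

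*Step 1: a reference group.* Choose $T$ with $\int_0^Tds/(\kappa(r_0+ws))=\Theta$. Let $r(t)$ be the $2T$-periodic function equal to $r_0+w|T-t|$ on $[0,2T]$. Choose $N\ge3$ with
$$\cos(\pi/N)\ge\kappa,\qquad2\pi(r_0+wT)/N\le\delta r_{\rm s}.\tag{10}$$
Place $N$ targets at $r(t)e(2\pi i/N)$, and one extra target at the origin. This is a $(v,w)$-group. Its minimum circle has center $0$ and radius $r(t)$, and its hull contains the disc of radius $a(t)=\kappa r(t)$.

Start the agent anywhere with $D(0)\ge r_{\rm s}$, and let $y$ be its path. By safety, $\|y\|>a$. By safety and (10), each side of the polygon subtends an angle of at most $\delta$. The reading is therefore always the whole view arc.

*Step 2: an indistinguishable group.* Consider an interval $[t_0,t_1]=[2jT,(2j+1)T]$, and suppose that $\|y(t_1)\|\le\ell a(t_1)$. Take $x$ and $t_*$ from Lemma 4. Extend $x$ by $x(t)=a(t)x(t_0)/a(t_0)$ for $t\le t_0$, and keep it constant after $t_*$. Replacing the extra target by $x$ gives a $v$-group with the same number of targets and the same initial hull.

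For $t<t_*$, the bearing of $x(t)$ from $y(t)$ lies in the view arc of the polygon. The readings along $y$ are unchanged, so $y$ is also the closed-loop path for the new group up to $t_*$. But $x(t_*)=y(t_*)$, which contradicts safety.

*Step 3: conclusion.* For the reference group, we thus have $r=r_0$ and $\rho>\kappa\ell r_0$ at every time $(2j+1)T$. Any envelope satisfies $f(r_0)\ge\kappa\ell r_0$.

If $v+2w>1$, choose $\kappa$ with $v+2\kappa w>1$. Then $\ell$ is arbitrary, so $f(r_0)$ cannot be finite. Otherwise $v+2\kappa w<1$ for every $\kappa\in(0,1)$. Let $\ell\uparrow\lambda(v,\kappa w)$ and then $\kappa\uparrow1$. ∎

**Remark 3.** The proof does not use the circumnavigation objective, so the bound also applies to an agent that merely escorts the group. If $\delta=\pi$, the second condition in (10) is unnecessary. Then $N+1$ targets rule out every envelope as soon as $v+2w\cos(\pi/N)>1$. For example, four targets suffice when $w=v>1/2$.

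The two theorems together solve the problem of Section 2.2 for unrestricted motion.

**Theorem 3.** *Let $v>0$, $w=v$ and $\delta\in(0,\pi]$. A $v$-safe circumnavigating protocol with an envelope exists if and only if $v\le1/3$. In that case, the minimum of $\limsup_{r\to\infty}f(r)/r$ over all such protocols and their envelopes is*
$$\sec\frac{\arcsin v+\arcsin3v}{2},$$
*and protocol (3) attains it.*

*Proof.* For $v\le1/3$, combine Theorems 1 and 2. For $1/3<v<1$, apply Theorem 2. A protocol that works for some $v\ge1$ would also work for $v=1/2$, which is impossible. ∎

Some values of the optimal ratio are:

| $v$ | $0.1$ | $0.2$ | $0.25$ | $0.3$ | $1/3$ | $>1/3$ |
|---|---|---|---|---|---|---|
| $\lambda(v,v)$ | $1.021$ | $1.096$ | $1.173$ | $1.321$ | $\sqrt3$ | $\infty$ |

**Remark 4.** For $v<1/\sqrt2$, Theorems 1 and 2 show more: the single protocol (3) has the optimal ratio for every $w\in[0,v]$ at which any safe protocol has an envelope. In particular, $\lambda(v,0)=1/\sqrt{1-v^2}$. For $w=0$ the reference group above is stationary, so this factor is the cost of guarding against motion that never occurs.

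## 4. Extension to higher dimensions

The three-dimensional case is posed as future work in [2]. Let the agent and targets move in $\mathbb R^d$, $d\ge3$, and let $c$ and $r$ refer to the minimum ball. The sensor returns the *silhouette*, that is, the set of directions from $y$ to $X_{\rm c}$. Proposition 1 holds unchanged.

Let $\Pi$ be the orthogonal projection onto a fixed plane, which we call horizontal, and put $D_\Pi=\operatorname{dist}(\Pi y,\Pi X_{\rm c})$. Circumnavigation now means that the unwrapped angle of each $\Pi(x_i-y)$ tends to $+\infty$. All three objectives are required for initial positions with $D_\Pi(0)\ge r_{\rm s}$.

**Theorem 4.** *In this setting, let $0<v<1$ and $0\le w\le v$.*

*(a) The conclusions of Theorem 2 hold for every $v$-safe protocol.*

*(b) If $v<1/\sqrt2$, $v+2w<1$ and $\ell>\lambda(v,w)$, there is a $v$-safe circumnavigating protocol with envelope $f(r)=\ell r+Cr_{\rm s}$ at rate $w$, where $C=C(v,w,\ell)$. After its initial reading, it uses only periodic samples of the silhouette.*

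*Proof.* (a) The proof of Lemma 4 does not use the dimension. In the proof of Theorem 2, replace the vertices $e(2\pi i/N)$ by a finite, centrally symmetric set of unit vectors whose hull contains the ball of radius $\kappa$. Start the agent with $D_\Pi(0)\ge r_{\rm s}$. By (8), the hidden target does not change the silhouette, and the argument goes through.

(b) Scale so that $r_{\rm s}=1$. By Proposition 3, we may decrease $\ell>\lambda(v,w)$ until $V(\ell)>w\ell$. Put $H=2/(1-v)$ and $\tau=H/(1-v)$, and choose $T>0$ with
$$TV(\ell)-\tau-w\ell(\tau+T)\ge2.\tag{11}$$

*Step 1: the protocol.* First fly horizontally, opposite to the bisector of the initial projected view arc, until $t_0=H/(1/\sqrt2-v)$. By Proposition 2, $D_\Pi\ge1$ during this flight, and $D_\Pi(t_0)\ge H$.

At each time $t_j=t_0+j(\tau+T)$, let $\vartheta_j$ be the unwrapped angle of the clockwise end of the projected view arc. Choose, by a fixed rule, a unit vector $\varphi_j$ in the silhouette whose projection has this angle. Let $\nu_j$ be the horizontal vector $e(\vartheta_j-\pi/2)$. Then $\nu_j\perp\varphi_j$, and $\nu_j\cdot(y-x_i)\ge0$ at time $t_j$ for all $i$.

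Fly with velocity $\nu_j$ for the time $\tau$. Then fly with the unit velocity $u_j=\cos\gamma\,\varphi_j+v\nu_j$ for the time $T$.

*Step 2: safety.* At time $t_j+s$ in the cycle,
$$\nu_j\cdot(y-x_i)\ge\min\{(1-v)s,H\}\quad\text{for all }i.\tag{12}$$
So $D_\Pi\ge H$ on the second leg, including at $t_{j+1}$. On the first leg,
$$D_\Pi\ge\max\{H-(1+v)s,\ (1-v)s\}\ge(1-v)H/2=1.$$
Finally, $D\ge D_\Pi$.

*Step 3: circumnavigation.* By (12), all projected bearings stay in $(\vartheta_j,\vartheta_j+\pi)$ during $(t_j,t_{j+1}]$, and $\vartheta_{j+1}\ge\vartheta_j+H/P(t_{j+1})$. Since $P(t)\le P(0)+2t$, it follows that $\vartheta_j\to\infty$.

*Step 4: closeness.* Fix $p$ and put $E=R_p-\ell F_p$. Suppose that $E(t_j)\ge T^2/2$. Proposition 1 applies to $u_j$ with $\varepsilon=0$, and gives
$$R_p(t_{j+1})\le\|y(t_j)+Tu_j-p\|+\tau\le R_p(t_j)-TV(\ell)+\frac{T^2}{2R_p(t_j)}+\tau.$$
Since $\dot F_p\ge-w$, (11) yields $E(t_{j+1})\le E(t_j)-1$.

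At all times $\dot E\le1+\ell w$, and $E(t_0)\le D(t_0)$ for every $p$. After $\lceil D(t_0)\rceil$ cycles we therefore have, for all $p$,
$$E\le C:=T^2/2+2(1+\ell w)(\tau+T).$$
Taking $p=c(t)$ completes the proof. ∎

## 5. Conclusion and future works

With unlabelled bearings of finite resolution, an agent can safely circle every moving planar group at the scale of its minimum circle exactly when it is at least three times as fast as the targets. The optimal distance ratio is given by (1), and a bounded-curvature feedback from one edge bearing attains it. The limit comes from a conflict between following a contracting group and evading a target hidden in its outline.

Three questions remain: the optimal ratio with exact labelled bearings, the gain available to several agents that share their views, and the critical case $v+2w=1$ in dimensions three and higher.
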